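# The integrality gaps of linear programming for valued CSPs: an exact characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite set of non-negative rational cost functions on a finite domain defines a class of minimisation problems. Its *integrality gap* is the worst ratio between the optimum of such a problem and the value of its basic linear programming relaxation (BLP). Kolmogorov showed that a finite test, involving binary operations only, decides whether the gap equals 1.

We determine all values that the gap can take. A real number $\gamma\ge1$ is a gap if and only if it is the limit of a computable increasing sequence of rationals. One fixed domain suffices for all $\gamma$ if the arity may grow, and arity two suffices if the domain may grow. Moreover, for every rational $\beta>1$, no algorithm tells gap $\beta$ from gap $\beta^2$. Thus Kolmogorov's test has no counterpart at any rational ratio above 1.

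Assuming the Unique Games Conjecture, each of these numbers is also the exact threshold of polynomial-time approximability of a finite-valued language.

## 1 Introduction

We study how closely the *basic LP* relaxation (BLP) approximates *Valued Constraint Satisfaction Problems* (VCSPs). The objective in such a problem is a sum of terms taken from a fixed *language* $\Gamma$. In this paper languages are finite and all costs are non-negative rationals. Multiway cut with a fixed number of terminals is a typical example.

The languages for which the relaxation is exact are well understood. Thapper and Živný [17] characterized them by symmetric fractional polymorphisms of all arities. Kolmogorov [9] proved that arity two already implies all the others, which makes exactness decidable (see also [10]). All remaining languages are NP-hard [18].

The first of these results extends to approximation: BLP is within a factor $\beta$ of the optimum iff there are $\beta$-approximate symmetric fractional polymorphisms of all arities [19, 1]. One may therefore hope that the collapse of arities in [9] extends too, at least for $\beta$ close to 1. If some finite arity always sufficed, then every finite gap would be the value of a finite linear program, and hence rational.

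Our **main contribution** is an exact description of the possible gaps. A gap can be approximated from below by enumerating instances, and we show that this is the only restriction. Every number $\gamma\ge1$ that is approximable from below occurs, and all of them occur on one fixed domain. Examples are $\sqrt2$, $\pi$ and $1+10^{-100}\,\Omega$, where $\Omega$ is Chaitin's halting probability. The construction also shows that 1 is the only rational $\beta\ge 1$ for which the question "is the gap at most $\beta$?" is decidable.

**Related work** The closest earlier result is due to Larrauri [11], who used tilings to prove that solvability of *promise* CSPs by BLP is undecidable. There, exactly feasible fractional solutions over one structure are rounded into a second structure. An upper bound on a gap requires more. Solutions that slightly violate constraints must be rounded at proportional cost, and fractional solutions over the second structure must be rounded as well.

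Dalmau, Krokhin and Manokaran [3] characterized finiteness of the gap, for Min CSPs with equality, by Lipschitz distributions on symmetric operations. Our roundings are Lipschitz in a similar sense. Ene, Vondrák and Wu [4], extending [12], turned BLP gaps into hardness under the Unique Games Conjecture [7]. A proof of that conjecture has been announced in [15]. For maximisation problems the situation is different from ours: the gap of the basic SDP can be computed to any precision [16].

The form of our main theorem is modelled on the description of entropies of multidimensional shifts of finite type by Hochman and Meyerovitch [6]. In section 3.2 we repeat an experiment whose outcome has exponentially small weight. This idea comes from the work of Freivalds [5] and of Condon and Lipton [2] on probabilistic automata.

## 2 Background and statement of the results

A *language* is a finite set $\Gamma$ of functions $f:D^n\to\mathbb Q_{\ge0}$ on a finite domain $D$. It is *binary* if all arities are at most 2. We write $\Delta(X)$ for the set of probability distributions on $X$ and $\|\cdot\|$ for the $\ell_1$ norm. We put $\mathbb N=\{0,1,\dots\}$ and $[k]=\{1,\dots,k\}$.

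**Definition 1.** *A $\Gamma$-instance $\mathcal I$ has a finite set of nodes $V$ and finitely many terms $f_t(x_{v(t,1)},\dots,x_{v(t,n_t)})$ with $f_t\in\Gamma$. The minimum of their sum over $x\in D^V$ is $Opt(\mathcal I)$. The value $BLP(\mathcal I)$ is the minimum of $\sum_t\mathbb E_{\mu_t}f_t$ over all $p_v\in\Delta(D)$ and $\mu_t\in\Delta(D^{n_t})$ such that the $i$-th marginal of $\mu_t$ is $p_{v(t,i)}$. Finally,*
$$gap(\Gamma)=\inf\{\gamma\ge1 : Opt(\mathcal I)\le\gamma\cdot BLP(\mathcal I)\text{ for all $\Gamma$-instances }\mathcal I\}.$$

Some authors strengthen BLP on terms in which a node is repeated. Our gap instances have no such terms, so the results hold for both versions.

**Approximate fractional polymorphisms** A *$\beta$-approximate symmetric fractional polymorphism* of arity $m$ is a distribution $\omega$ on symmetric operations $g:D^m\to D$ such that
$$\mathbb E_{g\sim\omega}\,f(g(x^1,\dots,x^m))\le\frac\beta m\sum_{i=1}^m f(x^i)\qquad\forall f\in\Gamma,\ \forall x^1,\dots,x^m\in D^n,$$
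where $g$ acts coordinatewise. For given $m$ and rational $\beta$, its existence can be tested by linear programming.

**Theorem 2** ([17, 9])**.** *A language has gap 1 iff it has a 1-approximate symmetric fractional polymorphism of arity 2.*

**Rounding schemes** A *rounding scheme of ratio $\gamma$* is a random map $\Phi:\Delta(D)\to D$ such that
$$\mathbb E\,f(\Phi(p_1),\dots,\Phi(p_n))\le\gamma\cdot\mathbb E_\mu f \tag{1}$$
for every $f\in\Gamma$ and every $\mu\in\Delta(D^n)$ with marginals $p_1,\dots,p_n$. Applying $\Phi$ to an optimal BLP solution shows that $gap(\Gamma)\le\gamma$. Applying it to the empirical distribution of $m$ labels gives a $\gamma$-approximate symmetric fractional polymorphism of arity $m$.

**Enumerable sets and numbers** We abbreviate "computably enumerable" to c.e. A real number is *left-c.e.* if the set of rationals below it is c.e. Equivalently, it is the limit of a computable increasing sequence of rationals. Such a number need not be computable.

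Let $W_0,W_1,\dots$ be a standard enumeration of the c.e. subsets of $\mathbb N^2$. We use the Davis–Putnam–Robinson–Matiyasevich theorem in the following form.

**Theorem 3** ([13])**.** *There are $k\ge2$ and an integer polynomial $H$ such that $(a,b)\in W_m$ iff $H(m,a,b,y)=0$ for some $y\in\mathbb N^{k-2}$.*

We can now state the characterization.

**Theorem 4.** *There is a finite set $D^*$ such that the following are equivalent for every real $\gamma\ge1$:*

*(i) $\gamma$ is left-c.e.;*

*(ii) $\gamma$ is the gap of a language;*

*(iii) $\gamma$ is the gap of a language on $D^*$;*

*(iv) $\gamma$ is the gap of a binary language.*

The next theorem says that Theorem 2 has no approximate version.

**Theorem 5.** *Fix a rational $\beta>1$.*

*(a) No algorithm distinguishes languages of gap $\beta$ from languages of gap $\beta^2$.*

*(b) For every computable map $N$ from languages to integers, some language $\Gamma$ of gap $\beta^2$ has $\beta$-approximate symmetric fractional polymorphisms of all arities up to $N(\Gamma)$.*

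*(c) There is a binary language $\Gamma_0$ for which it is undecidable, given a unary function $u$, whether $gap(\Gamma_0\cup\{u\})\le\beta$.*

*Parts (a) and (b) hold for languages on $D^*$, and also for binary languages.*

**Approximation thresholds** The numbers in Theorem 4 are not peculiar to one relaxation. In section 4 we prove the following.

**Theorem 6.** *For every left-c.e. real $\gamma>1$ there is a language on $D^*$, and also a binary language, with these properties.*

*(a) For every $\beta>\gamma$, a labeling of cost at most $\beta\cdot Opt$ can be found in polynomial time.*

*(b) Assuming the Unique Games Conjecture, for every $\beta\in[1,\gamma)$ it is NP-hard to approximate $Opt$ within a factor $\beta$.*

The set $D^*$ is very large, and our cost functions are not $\{0,1\}$-valued. We do not determine whether $\beta^2$ in Theorem 5 can be replaced by an arbitrary constant. All gaps that we construct are finite, so we do not address the question from [3] of deciding finiteness.

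## 3 Proof of theorems 4 and 5

Both theorems come from one construction. Call a pair of polynomials $P,Q\in\mathbb Q[n_1,\dots,n_k]$ *admissible* if $Q>0$ and $P\le Q$ on $\mathbb N^k$. For such a pair, and for a rational $c>1$, put
$$\alpha(P,Q)=\max\Big\{0,\ \sup_{n\in\mathbb N^k}\frac{P(n)}{Q(n)}\Big\}\in[0,1],\qquad \ell(z)=c-(c-1)z .$$

**Theorem 7.** *Given an admissible pair in $k\ge1$ variables of degree at most $e$, and a rational $c>1$, one can compute a language whose domain depends only on $k$ and $e$, and also a binary language. Each has gap exactly*
$$c^2/\ell(\alpha(P,Q))$$
*and has a rounding scheme of this ratio. If $c$ is restricted to an interval $(1,\beta]$, then all functions except one unary function can be chosen independently of $c$.*

We first deduce Theorem 4. Take $H$ and $k$ from Theorem 3, let $e=2\deg H+1$, and let $D^*$ be the domain that Theorem 7 assigns to $k$ and $e$. Each of (iii) and (iv) implies (ii). Also (ii) implies (i), because a rational $\rho$ is below the gap iff $\rho<1$ or some instance has $Opt>\rho\cdot BLP$.

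Now let $\gamma$ be left-c.e. If $\gamma=1$, use the zero function. Otherwise pick a rational $c$ with $c<\gamma<c^2$, and set $\alpha=(c-c^2/\gamma)/(c-1)$. Then $\alpha\in(0,1)$ is left-c.e. and $c^2/\ell(\alpha)=\gamma$. Choose $m$ with $W_m=\{(a,b):a/(b+1)<\alpha\}$, and let
$$P(a,b,y)=a\,\big(1-H(m,a,b,y)^2\big),\qquad Q(a,b,y)=b+1.$$
The ratio $P/Q$ equals $a/(b+1)$ at the zeros of $H(m,\cdot)$ and is non-positive at all other points of $\mathbb N^k$. So the pair is admissible and $\alpha(P,Q)=\alpha$. Theorem 7 gives (iii) and (iv).

For Theorem 5(a), take $P=1-H(m,\cdot)^2$, $Q=1$ and $c=\beta$. The gap is $\beta$ if $W_m$ is empty and $\beta^2$ otherwise, and emptiness of $W_m$ is undecidable.

When $W_m$ is empty, the rounding scheme provides $\beta$-approximate symmetric fractional polymorphisms of all arities. So if (b) failed for $N$, testing the arities up to $N(\Gamma)$ would decide emptiness.

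For (c), fix a pair as above for which $\alpha=\alpha(P,Q)\in(0,1)$ is not computable. Let $\Gamma_0$ consist of the functions of the binary language that do not depend on $c\in(1,\beta]$. After adding the remaining unary function, the gap is at most $\beta$ iff
$$\alpha\le\frac{c(\beta-c)}{\beta(c-1)} .$$
The values of the right-hand side at rational $c$ are dense in $(0,\infty)$. A decision procedure would therefore compute $\alpha$ to any precision, a contradiction.

The rest of this section proves Theorem 7.

### 3.1 Proof overview: main theorems

We pass from polynomials to affine maps, then to a pair of relational structures, and finally to a language.

**Affine systems** Let $z(x)$ denote the first coordinate of $x\in\mathbb R^d$, and let $K=[0,1]\times[-1,1]^{d-1}$.

**Definition 8.** *An affine system is a list of rational affine maps $T_1,\dots,T_J:\mathbb R^d\to\mathbb R^d$. A run is a sequence $x_0,\dots,x_m\in K$ with $m\ge1$, $x_0=0$ and $x_t=T_{j_t}x_{t-1}$ for some indices $j_t$. Its value is $z(x_m)$. An $(\alpha,\kappa)$-potential is a function $h:\mathbb R^d\to\mathbb R$ such that, for all $x,y,j$,*
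$$|h(x)-h(y)|\le\kappa\|x-y\|,\qquad h(0)\le\alpha,\qquad h(x)\ge z(x),\qquad h(T_jx)\le h(x).\tag{2}$$

A potential shows that no run has value above $\alpha$. Since it is Lipschitz, it also shows that perturbing a run gains at most a constant times the total perturbation. This is what will keep the gap bounded.

**Theorem 9.** *Given an admissible pair, one can compute an affine system and an integer $\kappa$ such that, for $\alpha=\alpha(P,Q)$, the values of runs have supremum $\alpha$ and an $(\alpha,\kappa)$-potential exists. The numbers $d$ and $J$ depend only on $k$ and $e$.*

**Templates** A *template* consists of disjoint finite sets $A,B$, a function $z:A\to\{0,1\}$, a set $B_0\subseteq B$, and finitely many symbols $R$, each with relations $R^A\subseteq A^n$ and $R^B\subseteq B^n$. One symbol, Eq, denotes equality on both sets. For $r\in\Delta(A)$ we write $z(r)=\mathbb E_r z$.

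**Definition 10.** *A template has an $(\alpha,L)$-rounding if there are maps $\varphi_\theta:\Delta(A)\to B$, depending measurably on $\theta\ge\alpha$, such that:*

*(R1) if a distribution on $R^A$ has marginals $r_1,\dots,r_n$, then $(\varphi_\theta(r_1),\dots,\varphi_\theta(r_n))\in R^B$;*

*(R2) the set of $\theta$ with $\varphi_\theta(r)\ne\varphi_\theta(r')$ has Lebesgue measure at most $L\|r-r'\|$;*

*(R3) $\varphi_\theta(r)\in B_0$ implies $\theta\ge z(r)$.*

*The template forces a number $\zeta$ if there is a connected finite system of constraints $R(v_1,\dots,v_n)$, each on distinct nodes, with a node $v^*$ such that:*

*(F1) there are $r_v\in\Delta(A)$ with $z(r_{v^*})=\zeta$ such that, for every constraint, $r_{v_1},\dots,r_{v_n}$ are the marginals of a distribution on $R^A$;*

*(F2) the system has no solution in $A$;*

*(F3) every solution in $B$ maps $v^*$ into $B_0$.*

**Theorem 11.** *Given an affine system and $\kappa$, one can compute a number $L$ and two templates. In the first, $A$ and $B$ depend only on $d$ and $J$. In the second, all arities are at most 2. Both force the value of every run, and both have an $(\alpha,L)$-rounding whenever an $(\alpha,\kappa)$-potential exists.*

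**The language** Given a template and rationals $c>1$ and $\Lambda\ge1$, let $D=A\sqcup B\sqcup\{\top\}$. The language $\Gamma$ consists of one unary function $u$ and one function $f_R$ for each symbol:
$$u(x)=\begin{cases}\ell(z(x))&x\in A\\ c&x\in B\setminus B_0\\ c^2&x\in B_0\cup\{\top\}\end{cases}\qquad
f_R(x)=\begin{cases}0&x\in R^A\cup R^B\cup\{(\top,\dots,\top)\}\\ \Lambda&x\notin R^A\text{ has a coordinate in }A\\ 1&\text{otherwise.}\end{cases}$$
Fractional mass on $A$ will be rounded into $B$, and all other mass will be rounded to $\top$.

**Theorem 12.** *(a) If the template forces $\zeta$, then $gap(\Gamma)\ge c^2/\ell(\zeta)$.*

*(b) Suppose the template has an $(\alpha,L)$-rounding with $\alpha\in[0,1]$, all arities are at most $q$, and $\Lambda\ge1+2qcL$. Then $\Gamma$ has a rounding scheme of ratio $c^2/\ell(\alpha)$.*

Theorem 7 follows by composing Theorems 9, 11 and 12 with $\Lambda=1+2qcL$. If $c$ ranges over $(1,\beta]$, we take $\Lambda=1+2q\beta L$ instead, and then only $u$ depends on $c$. Note that the language is computed without knowing $\alpha$ or $h$. Only the rounding scheme uses them.

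### 3.2 Proof of theorem 9

Identify a real polynomial $F$ in $k$ variables of degree at most $e$ with its vector of coefficients. For $n\in\mathbb N^k$ let $|n|=n_1+\dots+n_k$, and define the polynomial
$$F^{[n]}(y)=2^{-|n|}F(y+n).$$
Shifting a monomial by $n$ gives a polynomial of norm at most $(1+|n|)^e$, and
$$(1+|n|)^e\le e!\binom{|n|+e}{e}\le e!\,2^{|n|+e}.$$
Hence, with $\kappa=2^ee!$,
$$2^{-|n|}|F(n)|\le\|F^{[n]}\|\le\kappa\|F\|.\tag{3}$$
Multiply $P$ and $Q$ by a common positive rational so that $\kappa(\|P\|+\|Q\|)\le1$. Then the numbers $\varepsilon_n=2^{-|n|}Q(n)$ lie in $(0,1]$, and for every real $z$
$$z+2^{-|n|}(P-zQ)(n)=(1-\varepsilon_n)\,z+\varepsilon_n\frac{P(n)}{Q(n)}.\tag{4}$$

The points of our space are the pairs $(z,F)$, so $d=1+\binom{k+e}{e}$. There are $J=k+1$ maps:
$$T_j(z,F)=(z,F^{[\mathbf 1_j]})\quad\text{for }j\in[k],\qquad\quad T_J(z,F)=(z',P-z'Q)\quad\text{with }z'=z+F(0).$$
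Here $\mathbf 1_j$ is the $j$-th unit vector.

**The potential** Define
$$h(z,F)=\max\Big\{\alpha,\ \sup_{n\in\mathbb N^k}\big(z+2^{-|n|}F(n)\big)\Big\}.$$
It is $\kappa$-Lipschitz by (3), and $h(0)=\alpha$. We have $h(z,F)\ge z$ because $2^{-|n|}F(n)\to0$ as $|n|\to\infty$.

For $j\in[k]$, applying $T_j$ restricts the supremum to the vectors with $n_j\ge1$, so $h$ does not increase. For $T_J$, equation (4) gives $h(z',P-z'Q)\le\max\{\alpha,z'\}$. This is at most $h(z,F)$, since $z'$ is the term $n=0$ of the supremum. Thus (2) holds, and every run has value at most $\alpha$.

**The runs** Applying $T_J$ to $0$ gives $(0,P)\in K$, a run of value 0. Fix $n$ with $P(n)>0$, if there is one. Starting from a point $(z,P-zQ)$ with $z\in[0,1]$, apply $T_j$ exactly $n_j$ times for each $j\in[k]$, and then apply $T_J$. We arrive at $(z',P-z'Q)$, where $z'$ is the number (4).

Since $z'\in[0,1]$, inequality (3) and our scaling show that all points visited lie in $K$. Each such round multiplies the distance from $z$ to $P(n)/Q(n)$ by $1-\varepsilon_n<1$. Repeating it gives runs with values tending to $P(n)/Q(n)$. The supremum of the values is therefore $\alpha$. $\square$

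### 3.3 Proof of theorem 11

**The first template** Let $C=\{0\}\cup(\{0,1\}\times\{-1,1\}^{d-1})$, so that $K$ is the convex hull of $C$. Put $A=C\times C$. We write $a=(x(a),y(a))$ and set $z(a)=z(y(a))$. For $r\in\Delta(A)$, the means of the two components are denoted by $x(r)$ and $y(r)$.

Let $E=[J]\times[d]\times\{-1,1\}$, and let $E_j$ be the set of triples with first entry $j$. For $\sigma=(j,i,s)\in E$ define
$$\lambda_\sigma(a)=s\cdot\big(y(a)-T_jx(a)\big)_i,\qquad\lambda_\sigma(r)=\mathbb E_r\lambda_\sigma .$$
As $T_j$ is affine, $\lambda_\sigma(r)=s\cdot(y(r)-T_jx(r))_i$. Let $q\ge2$ be a common denominator of the coordinates of the vertices of all polytopes
$$\Pi_\sigma=\{r\in\Delta(A):\lambda_\sigma(r)\le0\}.$$

The set $B$ consists of the 0/1 vectors $b=(b_{in},b_{out},(b_\sigma)_{\sigma\in E})$ that satisfy
$$b_{out}\le\max_{\sigma\in E_j}b_\sigma\qquad\forall j\in[J].\tag{5}$$
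We put $B_0=\{b\in B:b_{out}=0\}$. The relations are as follows.

| symbol | arity | in $A$ | in $B$ |
|---|---|---|---|
| Eq | 2 | $a=a'$ | $b=b'$ |
| Neq | 2 | $a\ne a'$ | all pairs |
| Init | 1 | $x(a)=0$ | $b_{in}=0$ |
| Next | 2 | $y(a)=x(a')$ | $b_{out}=b'_{in}$ |
| $\mathrm{Test}_\sigma$ | $q$ | $\sum_{i}\lambda_\sigma(a^i)\le0$ | $b^i_\sigma\le b^i_{in}$ for some $i\in[q]$ |

**Rounding** Let $h$ be an $(\alpha,\kappa)$-potential. Define $\varphi_\theta(r)$ by
$$b_{in}=\mathbb 1[h(x(r))>\theta],\qquad b_{out}=\mathbb 1[h(y(r))>\theta],\qquad b_\sigma=\mathbb 1[h(x(r))+\kappa d\,\lambda_\sigma(r)>\theta].$$
This vector satisfies (5), because by (2)
$$h(y(r))\le h(T_jx(r))+\kappa\|y(r)-T_jx(r)\|\le h(x(r))+\kappa d\max_{\sigma\in E_j}\lambda_\sigma(r).$$

We check (R1) symbol by symbol. For Eq the two marginals are equal, and for Neq there is nothing to prove. For Init we have $h(x(r))=h(0)\le\alpha\le\theta$. For Next we have $y(r_1)=x(r_2)$. For $\mathrm{Test}_\sigma$, taking expectations gives $\sum_i\lambda_\sigma(r_i)\le0$. Hence $\lambda_\sigma(r_i)\le0$ for some $i$, and then $b^i_\sigma\le b^i_{in}$.

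Let $M=\max_{\sigma,a}|\lambda_\sigma(a)|$. Points of $C$ have norm at most $d$, so each of the $|E|+2$ quantities compared with $\theta$ is a $\kappa d(1+M)$-Lipschitz function of $r$. Thus (R2) holds with the constant $L_0=(|E|+2)\kappa d(1+M)$.

Finally, $b_{out}=0$ means that $\theta\ge h(y(r))\ge z(r)$, which is (R3).

**Forcing** Consider a run $x_0,\dots,x_m$ with indices $j_1,\dots,j_m$. Take nodes $v_t^i$ for $t\in[m]$ and $i\in[q]$, and two further nodes $w,w'$. Let $v^*=v^1_m$. The constraints are:

- $\mathrm{Eq}(v_t^1,v_t^i)$ for all $t$ and all $i\ge2$;
- $\mathrm{Test}_\sigma(v_t^1,\dots,v_t^q)$ for all $t$ and all $\sigma\in E_{j_t}$;
- $\mathrm{Init}(v_1^1)$, and $\mathrm{Next}(v_t^1,v_{t+1}^1)$ for $t<m$;
- $\mathrm{Eq}(w,w')$, $\mathrm{Neq}(w,w')$ and $\mathrm{Neq}(w,v_1^1)$.

The system is connected, and the constraints on $w,w'$ give (F2).

In a solution in $B$, all nodes $v_t^1,\dots,v_t^q$ carry one label $b$. If $b_{in}=0$, then the tests give $b_\sigma=0$ for all $\sigma\in E_{j_t}$, and so $b_{out}=0$ by (5). Using Init and Next, induction on $t$ yields (F3).

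To prove (F1), choose $\rho_t\in\Delta(C)$ with mean $x_t$, where $\rho_0$ is concentrated at $0$. Give every node $v_t^i$ the product distribution $r_t=\rho_{t-1}\times\rho_t$. Give $w$ and $w'$ the uniform distribution on the same two elements of $A\setminus(\{0\}\times C)$. The required joint distributions are immediate for Eq, Neq and Init. For Next, use $((c_1,c_2),(c_2,c_3))$ with $c_1,c_2,c_3$ drawn independently from $\rho_{t-1},\rho_t,\rho_{t+1}$.

It remains to treat $\mathrm{Test}_\sigma$ with $\sigma\in E_{j_t}$. We have $\lambda_\sigma(r_t)=0$, so $r_t$ is a convex combination of vertices of $\Pi_\sigma$. By the choice of $q$, each vertex is the empirical distribution of a tuple in $\mathrm{Test}_\sigma^A$. A uniformly random cyclic shift of that tuple stays in the relation, and all its marginals equal the vertex. Mixing over the vertices gives a distribution on $\mathrm{Test}^A_\sigma$ with all marginals equal to $r_t$.

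**The second template** Replace $A$ and $B$ by $A^q$ and $B^q$, and let $z$ and $B_0$ refer to the first coordinate. The relations, defined in the same way on both sets, are:

- equality;
- for every old symbol $R$ of arity $n$, the unary relation $R'$ stating that the first $n$ coordinates form a tuple of $R$;
- for every $i\in[q]$, the binary relation $S_i$ stating that coordinate $i$ of the first argument equals coordinate 1 of the second.

Round a distribution on $A^q$ by applying $\varphi_\theta$ to each of its $q$ marginals. Properties (R1) and (R3) are inherited. Taking marginals does not increase distances, so (R2) holds with $L=qL_0$. This $L$ serves for both templates.

To transfer a forcing system, keep its nodes. Replace each constraint $R(v_1,\dots,v_n)$ by a new node $v$ with the constraints $R'(v)$ and $S_i(v,v_i)$ for $i\in[n]$. The first coordinates at the old nodes turn a solution of the new system into a solution of the old one, so (F2) and (F3) persist. For (F1), give an old node $v$ the law of $(a,\dots,a)$ with $a\sim r_v$. Give a new node the distribution on $R^A$ used for its constraint, padded to length $q$ with a fixed label. $\square$

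### 3.4 Proof of theorem 12

**Part (a)** Take a system that forces $\zeta$. Replace each constraint $R(v_1,\dots,v_n)$ by $\lceil c^2\rceil$ copies of the term $f_R$ on these nodes, and add one term $u(x_{v^*})$. By (F1), the resulting instance has BLP value at most $\ell(\zeta)$.

Suppose some labeling costs less than $c^2$. Then all terms $f_R$ vanish, since their positive values are at least 1. By connectivity, all labels lie in $A$, or all lie in $B$, or all equal $\top$. The first case contradicts (F2). In the second case (F3) gives $u(x_{v^*})=c^2$, and the same is true in the third. This is a contradiction, so $Opt\ge c^2$.

**Part (b)** Put
$$\gamma=\frac{c^2}{\ell(\alpha)},\qquad\delta=\frac c\gamma=1-\alpha+\frac\alpha c .$$
Then $\gamma\ge c$ and $\delta\ge\max\{1/c,\,1-\alpha\}$. Draw $\theta$ uniformly from $[\alpha,\alpha+\delta]$ and, independently, $\xi$ uniformly from $[0,1)$. For $p\in\Delta(D)$ with $p(A)>0$, let $\hat p$ be $p$ conditioned on $A$. Define
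$$\Phi(p)=\begin{cases}\varphi_\theta(\hat p)&\text{if }\xi<p(A),\\ \top&\text{otherwise.}\end{cases}$$
The two lemmas below verify (1).

**Lemma 13.** *For every $p\in\Delta(D)$ there holds $\mathbb E\,u(\Phi(p))\le\gamma\,\mathbb E_pu$.*

*Proof.* Let $r\in\Delta(A)$ and $z=z(r)$. Since $z-\alpha\le\delta$, property (R3) gives
$$\Pr[\varphi_\theta(r)\notin B_0]\ge\Pr[\theta<z]\ge\frac{z-\alpha}{\delta}.$$
Consequently
$$\mathbb E\,u(\varphi_\theta(r))\le c^2-(c^2-c)\frac{z-\alpha}\delta=\gamma\ell(\alpha)-\gamma(c-1)(z-\alpha)=\gamma\ell(z)=\gamma\,\mathbb E_ru .$$
Apply this to $r=\hat p$, which is used with probability $p(A)$. With the remaining probability we pay $c^2\le\gamma c$, while every label outside $A$ costs at least $c$. $\square$

**Lemma 14.** *If $\mu\in\Delta(D^n)$ has marginals $p_1,\dots,p_n$, then $\mathbb E\,f_R(\Phi(p_1),\dots,\Phi(p_n))\le\mathbb E_\mu f_R$.*

*Proof.* Let $g=\mu(R^A)$, and let $\nu$ be the mass of the tuples outside $R^A$ that have a coordinate in $A$. Then $\mathbb E_\mu f_R\ge\Lambda\nu$, and $g\le p_i(A)\le g+\nu$ for all $i$. The map $\Phi$ takes no values in $A$, so the rounded tuple costs at most 1. It suffices to show that its cost is positive with probability at most $\Lambda\nu$.

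If $\xi\ge g+\nu$, the rounded tuple is $(\top,\dots,\top)$ and costs nothing. The event $g\le\xi<g+\nu$ has probability $\nu$.

Suppose now that $\xi<g$. Let $r_1,\dots,r_n$ be the marginals of $\mu$ conditioned on $R^A$. The restriction of $p_i$ to $A$ equals $g\,r_i$ plus a non-negative vector of mass $p_i(A)-g\le\nu$. Hence
$$\|\hat p_i-r_i\|\le\frac{2(p_i(A)-g)}{p_i(A)}\le\frac{2\nu}g .$$
By (R1), the tuple $(\varphi_\theta(r_i))_{i\in[n]}$ lies in $R^B$. By (R2) and $\delta\ge1/c$, it differs from $(\varphi_\theta(\hat p_i))_{i\in[n]}$ with probability at most $2ncL\nu/g$.

The event $\xi<g$ has probability $g$ and is independent of $\theta$. So the total probability of a positive cost is at most $\nu+2ncL\nu\le\Lambda\nu$. $\square$

This completes the proofs of Theorems 12 and 7.

## 4 Approximation thresholds

We prove Theorem 6 for the two languages of gap $\gamma=c^2/\ell(\alpha)$ built in the proof of Theorem 4.

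For part (a), choose a rational $\alpha'\in(\alpha,1)$ with $c^2/\ell(\alpha')\le\beta$. The function $h$ is also an $(\alpha',\kappa)$-potential, so Theorems 11 and 12 give a rounding scheme of ratio at most $\beta$ for the same language.

Given an instance, compute a rational optimal BLP solution. The definition and the analysis of the scheme on this solution involve polynomially many distributions $r$ on $C\times C$. They evaluate $h$ only at $0$ and at the rational points $x(r)$, $y(r)$, $T_jx(r)$, and they use only the inequalities (2) among these points. These inequalities form a feasible linear program in the values of $h$, and any solution of it can be used in place of $h$. The labeling then depends on $(\theta,\xi)$ only through comparisons with polynomially many known rationals. We try all cases and output the cheapest labeling.

Part (b) follows from the next theorem, applied with $f_==f_{\mathrm{Eq}}$.

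**Theorem 15.** *Let $\Gamma$ contain a binary function $f_=$ with $f_=(a,a)=0$ and $f_=(a,b)\ge1$ for $a\ne b$. Assuming the Unique Games Conjecture, for $1\le\beta<gap(\Gamma)$ it is NP-hard to approximate $Opt$ on $\Gamma$-instances within a factor $\beta$.*

When $f_=$ is $\{0,1\}$-valued this is the theorem of Ene, Vondrák and Wu [4]. We need other values too, so we include a proof. It follows the method of [8, 12, 4] and contains no new idea.

### 4.1 Proof of theorem 15

A *unique game* is a distribution on the edges $e=(w,w')$ of a bipartite graph, with a permutation $\pi_e$ of $[R]$ for each edge. An assignment $\psi$ satisfies $e$ if $\psi(w')=\pi_e(\psi(w))$. The *value* of the game is the largest probability of satisfying an edge. The conjecture states that for every $\zeta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

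For a distribution $p$ on a finite set, an *$\varepsilon$-pair* $(x,y)$ is obtained by drawing $x\sim p^R$ and resampling each coordinate independently with probability $\varepsilon$. We write $\mathrm{Inf}_i^{\le k}$ for the degree-$k$ influence of coordinate $i$. It is a convex functional. For a $[0,1]$-valued function, each such influence is at most 1 and their sum is at most $k$.

We use the following consequence of the Majority is Stablest theorem for finite product spaces.

**Theorem 16** ([14])**.** *For every $\eta\in(0,1/2)$ there is $b>0$ such that for every $p$ and $\varepsilon\in(0,1)$ there are $k$ and $\tau>0$ with this property. If $g:supp(p)^R\to[0,1]$ has mean in $[\eta,1-\eta]$ and $\mathrm{Inf}_i^{\le k}(g)<\tau$ for all $i$, then an $\varepsilon$-pair satisfies $\mathbb E[g(x)(1-g(y))]\ge b\sqrt\varepsilon$.*

Fix an instance $\mathcal I$ with $Opt(\mathcal I)>\beta\cdot BLP(\mathcal I)$, and a rational optimal solution $(p_v,\mu_t)$ of its relaxation. We choose small constants $\eta$, $\varepsilon$, $\zeta$ in this order, with $\eta<1/|D|$ and with $\varepsilon^{1/3}$ rational. Take $b,k,\tau$ that work for all the distributions $p_v$.

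Given a game, create a node $(w',v,y)$ for every right vertex $w'$, every $v\in V$ and every $y\in D^R$. For a labeling $F$ and an edge $e=(w,w')$, put $F_{e,v}(x)=F(w',v,y)$, where $y_{\pi_e(i)}=x_i$. The objective is
$$\sum_t\mathbb E\,f_t\big(F_{e,v(t,1)}(x^1),\dots,F_{e,v(t,n_t)}(x^{n_t})\big)+\varepsilon^{-2/3}\sum_{v\in V}\mathbb E\,f_=\big(F_{e,v}(x),F_{e',v}(y)\big).\tag{6}$$
Here $w$ is the left end of a random edge, and $e,e'$ are independent random edges at $w$. The strings $x^1,\dots,x^{n_t}$ are drawn coordinatewise from $\mu_t$, and $(x,y)$ is an $\varepsilon$-pair for $p_v$. After scaling, the weights can be replaced by polynomially many copies of terms, changing (6) by an arbitrarily small constant.

**Completeness** Suppose $\psi$ satisfies an edge with probability at least $1-\zeta$, and set $F(w',v,y)=y_{\psi(w')}$. The first sum in (6) equals $BLP(\mathcal I)$. The second part is at most $\varepsilon^{-2/3}|V|(\varepsilon+2\zeta)\max f_=$, which is as small as we wish.

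**Soundness** Suppose the game has value at most $\zeta$, and let $F$ have cost at most $Opt(\mathcal I)$. Define
$$g_{w,v,a}(x)=\Pr_{e\text{ at }w}[F_{e,v}(x)=a].$$
Call $w$ *influential* if some $g_{w,v,a}$ has a coordinate of degree-$k$ influence at least $\tau$. Call $w$ *mixed* if some $g_{w,v,a}$ has mean in $[\eta,1-\eta]$.

Assign such a coordinate to each influential $w$. For each $w'$, list the coordinates of degree-$k$ influence at least $\tau/2$ in one of the indicator functions $\mathbb 1[F(w',v,\cdot)=a]$. The list has at most $2k|V||D|/\tau$ entries. Assign a random entry to $w'$, or an arbitrary value if the list is empty.

By convexity, a random edge at an influential $w$ maps its coordinate into the list of $w'$ with probability at least $\tau/2$. Therefore
$$\Pr[w\text{ is influential}]\le4k|V||D|\,\zeta/\tau^2\le\eta$$
for small $\zeta$.

The second part of (6) is at least
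$$\varepsilon^{-2/3}\,\mathbb E_w\sum_{v,a}\mathbb E\big[g_{w,v,a}(x)(1-g_{w,v,a}(y))\big].$$
By Theorem 16, the probability that $w$ is mixed but not influential is at most $Opt(\mathcal I)\,\varepsilon^{1/6}/b$, which is at most $\eta$ for small $\varepsilon$.

So with probability at least $1-2\eta$ the vertex $w$ is not mixed. For such a $w$, every $v$ has a label $a_v$ with $\mathbb E\,g_{w,v,a_v}>1-\eta$. Let $n$ be the largest arity in $\Gamma$. Conditioned on $w$, each term in the first sum of (6) is evaluated at the labels $a_v$ with probability at least $1-n\eta$. Hence $F$ costs at least $(1-2\eta)(1-n\eta)\,Opt(\mathcal I)$.

For small enough constants, this bound exceeds $\beta$ times the completeness bound. $\square$
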